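\documentclass[12pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dy}[1]{\lfloor#1\rfloor_2}

\begin{document}

\title{An Order-Optimal Inversion Formula for Orlicz Norms on Finite Probability Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every Orlicz function $M$ and all $n$ and $N$ we determine, up to absolute constants, the least distortion with which the Orlicz norm $\norm{x}_M$ on $\R^n$ can be generated as $\E\max_i|x_iX_i|$ by a random vector taking at most $N$ values. This order is attained by identically distributed random variables whose law is given by a formula in terms of $M$, $n$ and $N$, and whose coupling is chosen at random, independently of $M$. We also solve the problem with the maximum replaced by the $\ell_p$-norm, $1<p<\infty$, provided that $M(t)/t^p$ is non-increasing. The constants do not depend on $p$.
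\end{abstract}

\section{Introduction}

Gordon, Litvak, Sch\"utt and Werner \cite{GLSW1,GLSW2} showed that for independent identically distributed (iid) integrable random variables $X_1,\ldots,X_n$ the expression
\begin{equation}\label{eq:max}
\E\max_{1\le i\le n}|x_iX_i|
\end{equation}
is equivalent to an Orlicz norm of $x\in\R^n$. Christensen, Prochno and Riemer \cite{CPR} inverted this correspondence. If $M$ is an Orlicz function with $M'(0)=0$ and
\begin{equation}\label{eq:Q}
Q=\int y\,\delta_{1/y}\,dM'(y)
\end{equation}
is a probability measure, then iid variables with law $Q$ make \eqref{eq:max} equivalent to $\norm{x}_M$, with absolute constants. Alonso-Guti\'errez, Christensen, Passenbrunner and Prochno \cite{ACPP} found an analogous formula for $\E\norm{(x_iX_i)_{i=1}^n}_p$. It requires a condition on the third derivative of $M$, and its constants depend on $p$. For $p=2$, results of this type go back to \cite{BDC}.

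A vector of $n$ independent non-constant random variables takes at least $2^n$ values, and the discrete inversion formula of Kwapie\'n and Sch\"utt \cite{KS1,KS2} uses all $n!$ permutations. Smaller probability spaces are known to suffice. Lechner, Passenbrunner and Prochno \cite{LPP1,LPP2} replaced independence by a condition on pairs of coordinates. This leads to about $n^2$ points, which is minimal under their condition. The sparsification theorem for sums of norms of Jambulapati, Lee, Liu and Sidford \cite{JLLS} reduces the number to $O(n\log^{3.5}n)$. For the related sums of absolute values of linear forms, Reis and Rothvoss \cite{RR} obtained sparsifiers of linear size. All these bounds are at least $n$, and none of them depends on $M$.

We solve the inversion problem on a probability space of any prescribed size. Let $1<p\le\infty$ and $1/p+1/q=1$. We call an Orlicz function $M$ \emph{$p$-admissible} if $p=\infty$, or if $p<\infty$ and $M(t)/t^p$ is non-increasing. So in the setting of \eqref{eq:max} nothing is assumed about $M$, and for $p<\infty$ all $p$-concave Orlicz functions are included. Let $D_{M,p}(n,N)$ be the infimum of all $D$ for which some random vector $(X_1,\ldots,X_n)$ with at most $N$ values satisfies
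\begin{equation}\label{eq:D}
\norm{x}_M\le\E\norm{(x_iX_i)_{i=1}^n}_p\le D\norm{x}_M,\qquad x\in\R^n.
\end{equation}
The values and their probabilities are arbitrary. Put
\[
\psi(u)=\frac{u^{-1/p}}{M^{-1}(1/u)},\qquad u>0,
\]
and
\begin{equation}\label{eq:Delta}
\Delta=\Delta_{M,p}(n,N)=\max\Big\{1,\ \max_{r=1,\ldots,N}\frac1{\psi(N/r)}\int_0^1\psi\big(ne^{-rs^q}\big)\,ds\Big\}.
\end{equation}

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $n,N\ge1$, all $1<p\le\infty$ and all $p$-admissible Orlicz functions $M$,
\begin{equation}\label{eq:main}
\tfrac1{600}\,\Delta_{M,p}(n,N)\le D_{M,p}(n,N)\le C\,\Delta_{M,p}(n,N).
\end{equation}
Moreover, let $\pi_1,\ldots,\pi_n$ be independent uniformly distributed permutations of $\{1,\ldots,N\}$. With probability at least $1/2$, simultaneously for all such $p$ and $M$ and all $x\in\R^n$,
\begin{equation}\label{eq:design}
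\frac c\Delta\norm{x}_M\le\frac1N\sum_{\omega=1}^N\norm{(x_ia_{\pi_i(\omega)})_{i=1}^n}_p\le36\norm{x}_M,
\end{equation}
where $a_1\ge\ldots\ge a_N\ge0$ are given by formula \eqref{eq:a} below.
\end{thm}

For $N\ge n$ we have $\Delta\le3$. In this range, averaging \eqref{eq:design} over the permutations gives an inversion formula with iid variables. Our argument also recovers the theorem of \cite{CPR} for the law \eqref{eq:Q} itself (Proposition \ref{prop:CPR}).

The main content of Theorem \ref{thm:main} is the range $N<n$, where the answer depends on $M$ and where, to our knowledge, the optimal distortion was not known. For instance, $k\log(en/k)$ values give bounded distortion if $\psi(k)$ is comparable to $\psi(n)$, and they do not if $\psi(n)/\psi(k)$ is unbounded (Corollary \ref{cor:size}). For $p=\infty$ and $N\le n$, the optimal distortion of the Euclidean norm is of order $\sqrt{n/N}$. For the Orlicz norm generated by Gaussian variables it is of order
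\[
\sqrt{\frac{\log(en)}{\log\big(e+N/\log(en)\big)}}.
\]

Several ingredients have classical origins. The coupling by independent permutations is Latin hypercube sampling \cite{MBC}. Lemma \ref{lem:perm} adapts the usual counting argument for random expanders and dispersers, and Lemma \ref{lem:lac} is a form of the lacunary discretization used in interpolation theory \cite{BK}. The closest predecessors of our lower bound are the bounds of Radhakrishnan and Ta-Shma \cite{RT} for dispersers and depth-two superconcentrators, which concern unweighted graphs. We also use the greedy argument for submodular functions from \cite{NWF}.

\section{Preliminaries}

An Orlicz function is a convex function $M:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. It is an increasing bijection, and it defines the norm
\[
\norm{x}_M=\inf\Big\{t>0:\sum_{i=1}^nM(|x_i|/t)\le1\Big\}.
\]
We write $[N]=\{1,\ldots,N\}$ and $\log^+y=\max\{0,\log y\}$. For $y>0$, $\dy{y}$ is the largest number $2^l\le y$ with $l\in\mathbb Z$. The notation $a\sim b$ means that $a/b$ lies between two positive absolute constants. For $p=\infty$ we read $t^{1/p}$ as $1$ if $t>0$ and as $0$ if $t=0$.

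Let $M$ be $p$-admissible. For $s>0$ and $t=M(s)$ we have
\begin{equation}\label{eq:psi1}
s\,\psi(1/t)=t^{1/p}.
\end{equation}
Thus $\psi(1/t)=M(s)^{1/p}/s$ is non-increasing in $s$, while $t^{1/q}\psi(1/t)=M(s)/s$ is non-decreasing in $s$. In other words,
\begin{equation}\label{eq:psi2}
\psi(u)\le\psi(\theta u)\le\theta^{1/q}\psi(u),\qquad u>0,\ \theta\ge1.
\end{equation}
In particular, $\psi(u)\le\psi(N/r)\big(1+(ur/N)^{1/q}\big)$ for all $u,r>0$. Since
\begin{equation}\label{eq:two}
\int_0^1\big(re^{-rs^q}\big)^{1/q}ds\le\int_0^\infty e^{-v^q/q}dv\le1+\int_1^\infty v^{q-1}e^{-v^q/q}dv\le2,
\end{equation}
it follows that
\begin{equation}\label{eq:three}
\int_0^1\psi\big(Ne^{-rs^q}\big)\,ds\le3\,\psi(N/r),\qquad r>0.
\end{equation}
This shows that $\Delta\le3$ when $N\ge n$.

The following quantities depend only on $n$ and $N$:
\[
\delta=\tfrac1{2000},\qquad d_0=\lceil4+2\log^+(n/N)\rceil,\qquad d=\min\{N,d_0\},
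\]
\[
\ell(m)=\min\big\{N,\lceil5\log(en/m)\rceil\big\},\qquad m\in[n].
\]
Given permutations $\pi_1,\ldots,\pi_n$ of $[N]$, let $B_i(r)=\{\omega\in[N]:\pi_i(\omega)\le r\}$. The first lemma contains all that we need to know about the permutations.

\begin{lem}\label{lem:perm}
With probability at least $1/2$, independent uniform permutations $\pi_1,\ldots,\pi_n$ have the following property. Let $S\subset[n]$ have $m\ge1$ elements, let $r_i\in[N]$ for $i\in S$, let $T=\sum_{i\in S}r_i$, and let $J\subset[N]$. Then
\begin{equation}\label{eq:spread}
\sum_{i\in S}|B_i(r_i)\cap J|\le T/2
\end{equation}
in each of the two cases
\begin{itemize}
\item[(a)] $\min_ir_i\ge d$ and $|J|\le\delta\min\{T,N\}$;
\item[(b)] $m>N/d$, $\min_ir_i\ge\ell(m)$ and $|J|\le\delta N$.
\end{itemize}
In particular,
\begin{equation}\label{eq:cover}
\Big|\bigcup_{i\in S}B_i(r_i)\Big|\ge\delta\min\{T,N\}\qquad\text{whenever }\min_ir_i\ge d.
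\end{equation}
\end{lem}

\begin{proof}
The function $\Theta(T)=T+\frac T4\log^+(N/T)$ is increasing. Call a family $(r_i)_{i\in S}$ \emph{large} if $m\log(en/m)\le\Theta(T)$. We first show that, with probability at least $1/2$, \eqref{eq:spread} holds for all large families and all $J$ with $|J|\le\delta\min\{T,N\}$.

Fix $T$ and put $y=\min\{1,T/N\}$. It is enough to consider sets $J$ with exactly $\lfloor\delta yN\rfloor$ elements, and there are at most $(e/(\delta y))^{\delta T}$ of these. A large family satisfies $\binom nm\le e^Ty^{-T/4}$, and $T$ has $2^{T-1}$ compositions. Hence at most $(2e)^Ty^{-T/4}$ large families have sum $T$.

If \eqref{eq:spread} fails, then $\pi_i^{-1}(l)\in J$ for more than half of the $T$ pairs $(i,l)$ with $i\in S$ and $l\le r_i$. For a prescribed set of $u$ pairs this has probability at most $(|J|/N)^u$. So a fixed family and a fixed $J$ violate \eqref{eq:spread} with probability at most $2^T(\delta y)^{T/2}$. The total probability of failure is at most
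\[
\sum_{T\ge1}\Big(4e\,\delta^{1/2}(e/\delta)^\delta\,y^{1/4-\delta}\Big)^T\le\sum_{T\ge1}4^{-T}<\frac12.
\]

It remains to check that this covers (a) and (b). If all $r_i$ equal $N$, then \eqref{eq:spread} is trivial. So we may assume $d=d_0$ in case (a), and $\ell(m)\ge5\log(en/m)$ in case (b).

In case (a) we have $d\ge4$ and $\log(ed)+\log(n/N)\le(d/2+1)+(d/2-2)\le d$. Therefore
\[
m\log\frac{en}m=m\log\frac{edn}N+m\log\frac N{md}\le\Theta(md)\le\Theta(T),
\]
and the family is large.

In case (b) the family is large because $T\ge5m\log(en/m)$. Moreover, $N/d_0<m\le n$ and $u\log(en/u)$ increases on $(0,n]$, so
\[
T\ge\frac{5N}{d_0}\log\frac{end_0}N\ge\frac{5N}{d_0}\Big(1+\log^+\frac nN\Big)\ge N.
\]
Thus $\delta N=\delta\min\{T,N\}$, as required.

Finally, \eqref{eq:cover} follows from (a), since the union itself violates \eqref{eq:spread}.
\end{proof}

For real $r>0$ put
\[
\eta(r)=\psi(N/r),\qquad\kappa(r)=r^{1/q}\eta(r).
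\]
By \eqref{eq:psi2}, $\eta$ is non-increasing and $\kappa$ is non-decreasing. Order the pairs $(\dy{\kappa(\rho)},\dy{\eta(\rho)})$, $\rho=d,\ldots,N$, coordinatewise. For each maximal pair take the least index $\rho$ at which it occurs, and let $R\subset\{d,\ldots,N\}$ be the set of these indices.

\begin{lem}\label{lem:lac}
For each $r\in\{d,\ldots,N\}$ there is $\rho\in R$ with $\kappa(\rho)\ge\kappa(r)/2$ and $\eta(\rho)\ge\eta(r)/2$. For each $r\in[N]$,
\[
\sum_{\rho\in R,\ \rho\le r}\kappa(\rho)\le4\kappa(r),\qquad\sum_{\rho\in R,\ \rho\ge r}\eta(\rho)\le4\eta(r).
\]
\end{lem}

\begin{proof}
Every pair lies below a maximal one, which gives the first claim. Distinct maximal pairs differ in both coordinates. Hence the numbers $\dy{\kappa(\rho)}$ with $\rho\in R$ and $\rho\le r$ are distinct powers of $2$ not exceeding $\kappa(r)$, and their sum is at most $2\kappa(r)$. Since $\kappa\le2\dy{\kappa}$, the first sum is at most $4\kappa(r)$. The same argument applies to $\eta$.
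\end{proof}

\section{The Inversion Formula}

Let $h(\rho)=\dy{\psi(ne^{-\rho/10})}$ for $\rho\in[N]$, and let $h(N+1)=0$. The sequence in Theorem \ref{thm:main} is
\begin{equation}\label{eq:a}
a_j=\sum_{\rho=j}^N\gamma_\rho\Big(\frac N\rho\Big)^{1/p},\qquad\gamma_\rho=\eta(\rho)\one_R(\rho)+\frac{h(\rho)-h(\rho+1)}\Delta.
\end{equation}
The two summands of $\gamma_\rho$ have different tasks. The first one detects the $N/d$ largest coordinates of $x$, with only a constant loss. The second one detects the remaining coordinates, with a loss of order $\Delta$.

The upper estimate will rest on the inequality
\begin{equation}\label{eq:key}
\sum_{\rho=1}^N\gamma_\rho\min\{1,\rho/r\}^{1/q}\le18\,\eta(r),\qquad r\in[N].
\end{equation}
To see it, note that the first summand of $\gamma_\rho$ contributes at most $8\eta(r)$, by Lemma \ref{lem:lac}. Summation by parts shows that the second one contributes
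\begin{align*}
\frac1\Delta\sum_{j=1}^rh(j)\Big[\Big(\frac jr\Big)^{1/q}-\Big(\frac{j-1}r\Big)^{1/q}\Big]
&\le\frac1\Delta\int_0^1\psi\big(ne^{-rs^q/10}\big)\,ds\\
&\le\frac{10^{1/q}}\Delta\int_0^1\psi\big(ne^{-rs^q}\big)\,ds\le10\,\eta(r).
\end{align*}

\begin{proof}[Proof of \eqref{eq:design} and of the upper bound in \eqref{eq:main}]
Fix permutations with the property in Lemma \ref{lem:perm}. Equip $[N]$ with the uniform probability measure and put $X_i(\omega)=a_{\pi_i(\omega)}$, so that
\begin{equation}\label{eq:X}
X_i=\sum_{\rho=1}^N\gamma_\rho\,(N/\rho)^{1/p}\,\one_{B_i(\rho)}.
\end{equation}
The function $(N/\rho)^{1/p}\one_{B_i(\rho)}$ has $L_p$-norm $1$ and mean $(\rho/N)^{1/q}$.

The property in Lemma \ref{lem:perm} is preserved when the indices $i$ are relabelled. So we may assume that $x_1\ge\ldots\ge x_n\ge0$ and $\norm{x}_M=1$. Then the numbers $t_i=M(x_i)$ have sum $1$. Let $W=\norm{(x_iX_i)_i}_p$. We prove
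\begin{equation}\label{eq:goal}
\frac\delta{96\,\Delta}\le\E W\le36.
\end{equation}
This is \eqref{eq:design}, and after rescaling the $X_i$ it gives the upper bound in \eqref{eq:main}.

\medskip
\noindent\emph{The upper estimate.}
For $x_i>0$ write $X_i=X_i'+X_i''$, where $X_i'$ consists of the terms of \eqref{eq:X} with $\rho\le Nt_i$. Apply \eqref{eq:key} with $r=\lfloor Nt_i\rfloor$ to $X_i'$, and with $r=\lfloor Nt_i\rfloor+1$ to $X_i''$. If one of these values lies outside $[N]$, the corresponding sum is empty. By the monotonicity of $\kappa$ and $\eta$ and by \eqref{eq:psi1},
\[
x_i\,\E X_i'\le18\,x_iN^{-1/q}\kappa(Nt_i)=18\,t_i,\qquad
x_i\norm{X_i''}_{L_p}\le18\,x_i\,\eta(Nt_i)=18\,t_i^{1/p}.
\]
Consequently
\[
\E W\le\sum_ix_i\,\E X_i'+\big\lVert(x_i\norm{X_i''}_{L_p})_i\big\rVert_p\le36.
\]
This part of the proof is valid for arbitrary permutations.

\medskip
\noindent\emph{The lower estimate when $\sum_{i\le N/d}t_i\ge1/2$.}
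Let $I=\{i:t_i\ge d/(4N)\}$. Then $\sum_{i\in I}t_i\ge1/4$. For $i\in I$, the integer $r_i=\max\{d,\lceil Nt_i\rceil\}$ lies in $\{d,\ldots,N\}$ and satisfies $Nt_i\le r_i\le4Nt_i$. Lemma \ref{lem:lac} and \eqref{eq:psi2} therefore provide $\rho_i\in R$ with
\[
\kappa(\rho_i)\ge\tfrac12\kappa(Nt_i),\qquad\eta(\rho_i)\ge\tfrac18\eta(Nt_i).
\]
Put $v_i=Nt_i/\rho_i$ and $B_i=B_i(\rho_i)$. Then $\gamma_{\rho_i}\ge\eta(\rho_i)\ge\frac18\eta(Nt_i)\max\{1,v_i^{1/q}\}$. Together with \eqref{eq:psi1} this gives
\[
8x_iX_i\ge\max\{v_i^{1/p},v_i\}\,\one_{B_i}.
\]
Setting $V=\sum_{i\in I}v_i\one_{B_i}$, we obtain
\begin{equation}\label{eq:W}
8W\ge\max_{i\in I}v_i\one_{B_i},\qquad8W\ge V^{1/p}\ge\min\{1,V\}.
\end{equation}
For $u>0$ let $S_u=\{i\in I:v_i>u\}$ and $T(u)=\sum_{i\in S_u}\rho_i$, and define
\[
A_1=\frac1N\int_{\{T<N\}}T(u)\,du,\qquad A_2=\frac1N\int_{\{T\ge N\}}T(u)\,du.
\]
Then $A_1+A_2=\sum_{i\in I}t_i\in[1/4,1]$. By \eqref{eq:W} and \eqref{eq:cover},
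\[
8\,\E W\ge\frac1N\int_0^\infty\Big|\bigcup_{i\in S_u}B_i\Big|\,du\ge\delta A_1.
\]
If $A_2>0$, the set $J=\{V\ge A_2/2\}$ has more than $\delta N$ elements. Otherwise Lemma \ref{lem:perm}(a), applied at each $u$ with $T(u)\ge N$, would give
\[
\frac{NA_2}2>\sum_{\omega\notin J}V(\omega)=\int_0^\infty\sum_{i\in S_u}|B_i\setminus J|\,du\ge\frac{NA_2}2.
\]
So \eqref{eq:W} also yields $8\,\E W\ge\delta A_2/2$. Altogether $24\,\E W\ge\delta(A_1+A_2)\ge\delta/4$, which proves \eqref{eq:goal} in this case.

\medskip
\noindent\emph{The lower estimate when $\sum_{i>N/d}t_i>1/2$.}
Let $w=\E W/\delta>0$ and $J=\{W>w\}$. By Markov's inequality, $|J|\le\delta N$. The numbers $y_i=\norm{X_i\one_{J^c}}_{L_p}$ satisfy
\begin{equation}\label{eq:y}
\norm{(x_iy_i)_i}_p=\norm{W\one_{J^c}}_{L_p}\le w.
\end{equation}
Fix an integer $m$ with $N/d<m\le n$, and let $\rho$ be the last index with $h(\rho)=h(\ell(m))$. Then $\rho\ge\ell(m)$ and $h(\rho+1)\le h(\rho)/2$. Since $\ell(m)\le6+5\log(n/m)$,
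\[
\gamma_\rho\ge\frac{h(\ell(m))}{2\Delta}\ge\frac{\psi(e^{-3/5}\sqrt{nm})}{4\Delta}\ge\frac{\psi(\sqrt{nm})}{8\Delta}.
\]
By Lemma \ref{lem:perm}(b), every set of $m$ indices contains an $i$ with $|B_i(\rho)\setminus J|\ge\rho/2$, and hence with $y_i\ge\gamma_\rho/2$. So the $m$-th smallest of $y_1,\ldots,y_n$ is at least $\psi(\sqrt{nm})/(16\Delta)$.

As $x$ is non-increasing, the left-hand side of \eqref{eq:y} does not increase when the $y_i$ are put in increasing order. The numbers $z_m=x_m/(16\Delta w)$ therefore satisfy
\begin{equation}\label{eq:z}
\big\lVert\big(z_m\psi(\sqrt{nm})\big)_{N/d<m\le n}\big\rVert_p\le1.
\end{equation}
If $z_m\le M^{-1}(1/\sqrt{nm})$, then $M(z_m)\le1/\sqrt{nm}$. For $p=\infty$ this is always the case, by \eqref{eq:z}. If $p<\infty$ and $z_m$ is larger, admissibility gives $M(z_m)\le(z_m\psi(\sqrt{nm}))^p$. Hence
\[
\sum_{m>N/d}M(z_m)\le1+\sum_{m=1}^n\frac1{\sqrt{nm}}\le3.
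\]
By convexity, $\sum_{m>N/d}M(z_m/6)\le1/2<\sum_{m>N/d}M(x_m)$. This forces $96\Delta w>1$ and completes the proof of \eqref{eq:goal}.
\end{proof}

\begin{rem}\label{rem:iid}
For fixed $\omega$, the variables $\pi_1(\omega),\ldots,\pi_n(\omega)$ are independent and uniform on $[N]$. So the average of the middle term of \eqref{eq:design} over all permutations equals $\E\norm{(x_iY_i)_i}_p$, where the $Y_i$ are iid and uniformly distributed on the list $a_1,\ldots,a_N$. These variables satisfy the same estimates, with $c/2$ in place of $c$.
\end{rem}

When $p=\infty$ and $N\ge4n$, a discretization of the law \eqref{eq:Q} can be used instead of \eqref{eq:a}.

\begin{prop}\label{prop:CPR}
Let $M'(0)=0$, suppose that $Q$ in \eqref{eq:Q} is a probability measure, and let $f$ be a non-increasing function on $(0,1)$ with law $Q$. Let $N\ge4n$. For $j\le4$ let $\tilde a_j$ be the mean of $f$ on $(0,4/N)$, and for $4<j\le N$ its mean on $((j-1)/N,j/N)$. For permutations as in Lemma \ref{lem:perm} and all $x\in\R^n$,
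\[
\frac\delta2\norm{x}_M\le\frac1N\sum_{\omega=1}^N\max_i|x_i|\tilde a_{\pi_i(\omega)}\le2\norm{x}_M.
\]
Moreover, \eqref{eq:max} is equivalent to $\norm{x}_M$ for iid variables with law $Q$.
\end{prop}

\begin{proof}
As in \cite{CPR}, $M(s)=\int(s-y)^+dM'(y)=\int_0^1(sf-1)^+$. Let $\norm{x}_M=1$ and $t_i=M(|x_i|)$. The inequality $\max_iz_i\le1+\sum_i(z_i-1)^+$ gives the upper bound $2$ for variables with law $Q$. By Jensen's inequality it does so for the sequence $\tilde a$ as well.

We have $|x_i|\int_0^{t_i}f\ge t_i$. This is clear if $|x_i|f\ge1$ on $(0,t_i)$, and otherwise it follows from $t_i=\int_0^{t_i}(|x_i|f-1)^+$. Let $r_i=\max\{4,\lceil Nt_i\rceil\}$, so that $\sum_ir_i\le2N$. For $u>0$, the number $r_i(u)$ of indices $j\le r_i$ with $|x_i|\tilde a_j>u$ is either $0$ or at least $d=4$. By \eqref{eq:cover}, the maximum exceeds $u$ at no fewer than $\frac\delta2\sum_ir_i(u)$ points $\omega$. Integration in $u$ shows that its mean is at least
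\[
\frac\delta2\sum_i|x_i|\int_0^{r_i/N}f\ge\frac\delta2.
\]
The lower bound for iid variables with law $Q$ follows by averaging as in Remark \ref{rem:iid} and by Jensen's inequality, since $\tilde a$ is a conditional expectation of $f$.
\end{proof}

\section{The Optimality of the Formula}

To finish the proof we must find, for an arbitrary random vector with $N$ values, large sets of coordinates on which the generated norm is small. We use H\"older's inequality in the following form. For a matrix $(z_{ij})$, weights $\xi_j>0$ and $\emptyset\ne S\subset[n]$,
\begin{equation}\label{eq:holder}
\sum_j\norm{(z_{ij})_{i\in S}}_p\le|S|^{1/p}\Big(\sum_j\xi_j\Big)^{1/q}\max_{i\in S}\norm{(z_{ij}\xi_j^{-1/q})_j}_p.
\end{equation}

\begin{proof}[Proof of the lower bound in \eqref{eq:main}]
Let a random vector with at most $N$ values satisfy \eqref{eq:D}. Absorbing the probabilities into the values, we can write
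\[
\E\norm{(x_iX_i)_i}_p=\sum_{j=1}^N\norm{(x_iz_{ij})_i}_p,\qquad z_{ij}\ge0.
\]
Fix $r\in[N]$ and put
\[
k=\lceil N/r\rceil,\qquad\beta=D\psi(k),\qquad\alpha=k^{-1/q}\beta.
\]

\medskip
\noindent\emph{Step 1: removing a common part.}
Start with $\mu=0\in\R^N$ and repeat the following $k$ times. Choose $i\in[n]$, with repetitions allowed, so as to maximize
\[
\Gamma_i(\mu)=\sum_j\big(\norm{(\mu_j,z_{ij})}_p-\mu_j\big),
\]
and replace every $\mu_j$ by $\norm{(\mu_j,z_{ij})}_p$. From now on $\mu$ denotes the final vector.

If $i$ was chosen $m_i$ times, then $\mu_j=\norm{(m_i^{1/p}z_{ij})_i}_p$. Admissibility gives $M(m_i^{1/p}s)\le m_iM(s)$, so that $\norm{(m_i^{1/p})_i}_M\le1/M^{-1}(1/k)=k^{1/p}\psi(k)$. By \eqref{eq:D}, $\sum_j\mu_j\le k\alpha$. Each $\Gamma_i$ is non-increasing in every coordinate. So $\Gamma_i(\mu)$ is at most each of the $k$ successive increments of $\sum_j\mu_j$, and therefore
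\[
\Gamma_i(\mu)\le\alpha,\qquad i\in[n].
\]

Write $z_{ij}=b_{ij}+z'_{ij}$ with $b_{ij}=(z_{ij}-\mu_j)^+$ and $z'_{ij}=\min\{z_{ij},\mu_j\}$. Then
\begin{equation}\label{eq:b}
\sum_jb_{ij}\le\alpha,\qquad i\in[n].
\end{equation}
In estimating $z'$ we may omit the indices $j$ with $\mu_j=0$. For $p<\infty$ we have $(1+y)^{1/p}-1\ge y/(2p)$ on $[0,1]$, which gives $\sum_j(z'_{ij})^p\mu_j^{1-p}\le2p\alpha$. Hence $\norm{(z'_{ij}\mu_j^{-1/q})_j}_p\le3\alpha^{1/p}$, and for $p=\infty$ this is obvious. By \eqref{eq:holder} with the weights $\mu_j$,
\[
\sum_j\norm{(z'_{ij})_{i\in S}}_p\le3\beta|S|^{1/p}.
\]
Since $\norm{\one_S}_M=|S|^{1/p}\psi(|S|)$, the left inequality in \eqref{eq:D} now yields
\begin{equation}\label{eq:step1}
\psi(|S|)\le3\beta+|S|^{-1/p}\sum_j\norm{(b_{ij})_{i\in S}}_p,\qquad\emptyset\ne S\subset[n].
\end{equation}

\medskip
\noindent\emph{Step 2: choosing $S$.}
Let $g(s)=1+q\log s$ for $s\ge1$ and $g(s)=s^p$ for $0\le s<1$, the latter being $0$ if $p=\infty$. Put
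\[
G(\lambda)=\frac1n\sum_{i,j}g(b_{ij}/\lambda),\qquad\lambda>0.
\]
For $b\ge0$ we have $\int_0^\infty g(b/\lambda)\,d\lambda=(1+q)b+(q-1)b=2qb$. So by \eqref{eq:b},
\begin{equation}\label{eq:G}
\int_0^\infty G(\lambda)\,d\lambda\le2q\alpha.
\end{equation}

Let $t,\lambda>0$ satisfy $G(\lambda)\le t/4$. The set $I$ of all $i$ with $\sum_jg(b_{ij}/\lambda)\le t/2$ has at least $n/2$ elements. Take independent random variables $\xi_1,\ldots,\xi_N$ with $\Pb(\xi_j\ge u)=u^{-2}$ for $u\ge1$, and define
\[
\theta_{ij}=\min\Big\{\Big(\frac{b_{ij}}\lambda\Big)^q,\frac{Nb_{ij}}\alpha\Big\},\qquad
S=\{i\in I:\xi_j\ge\theta_{ij}\text{ for all }j\}.
\]
For $i\in I$ we have
\[
\Pb(i\in S)\ge\exp\Big(-2q\sum_j\log^+\frac{b_{ij}}\lambda\Big)\ge e^{-t},
\]
and, by \eqref{eq:b},
\[
\E\Big(\sum_j\xi_j\,\Big|\,i\in S\Big)=2\sum_j\max\{1,\theta_{ij}\}\le4N.
\]
It follows that $\E\big[|S|(8N-\sum_j\xi_j)\big]\ge4N\,\E|S|\ge2Nne^{-t}$. Thus there is a realization with
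\[
\sum_j\xi_j\le8N,\qquad|S|\ge ne^{-t}/4.
\]
Fix it. For $i\in S$, the inequality $\xi_j\ge\max\{1,\theta_{ij}\}$ implies
\[
b_{ij}\xi_j^{-1/q}\le\min\{b_{ij},\lambda\}+b_{ij}^{1/p}(\alpha/N)^{1/q}.
\]
By the definition of $I$ and by \eqref{eq:b}, the $\ell_p$-norm in $j$ of the right-hand side is at most $\lambda t^{1/p}+\alpha N^{-1/q}$. Combining this with \eqref{eq:holder}, \eqref{eq:step1} and \eqref{eq:psi2}, and using $\alpha\le\beta$, we get
\begin{equation}\label{eq:step2}
\psi(ne^{-t})\le4\psi(|S|)\le44\beta+32N^{1/q}t^{1/p}\lambda.
\end{equation}

\medskip
\noindent\emph{Step 3: integrating over all scales.}
Inequality \eqref{eq:step2} remains true with $\lambda(t)=\inf\{\lambda>0:G(\lambda)\le t/4\}$ in place of $\lambda$. If $0<\lambda<\lambda(t)$, then $t<4G(\lambda)$. So Fubini's theorem and \eqref{eq:G} give $\int_0^\infty\lambda(t)\,dt\le8q\alpha$. Substituting $t=rs^q$, we conclude that
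\begin{align*}
\int_0^1\psi\big(ne^{-rs^q}\big)\,ds&=\frac1{qr^{1/q}}\int_0^rt^{-1/p}\psi(ne^{-t})\,dt\\
&\le44\beta+256(N/r)^{1/q}\alpha\le300\beta\le600\,D\,\psi(N/r),
\end{align*}
where we used $N/r\le k\le2N/r$. Since $r$ was arbitrary and $D\ge1$, we have $\Delta\le600D$.
\end{proof}

The theorem tells us how many values are needed for bounded distortion.

\begin{cor}\label{cor:size}
Let $1<p\le\infty$, let $M$ be $p$-admissible and let $k\in[n]$. With absolute constants $c,C>0$,
\begin{align*}
D_{M,p}(n,N)&\le C\,\psi(n)/\psi(k)&&\text{if }N\ge k\log(en/k),\\
D_{M,p}(n,N)&\ge c\,\sqrt{\psi(n)/\psi(k)}&&\text{if }N\le k\log(en/k).
\end{align*}
\end{cor}

\begin{proof}
Suppose that $r_0=N/k\ge\log(en/k)$. For $r\le r_0$ the quotient in \eqref{eq:Delta} is at most $\psi(n)/\psi(k)$. For $r>r_0$ we split the integral according to the size of $t=rs^q$. The set where $t<2r_0$ has measure at most $(2r_0/r)^{1/q}$, and $\psi(N/r)\ge(r_0/r)^{1/q}\psi(k)$. So this set contributes at most $2\psi(n)/\psi(k)$ to the quotient. For $t\ge2r_0$ we have $ne^{-t}\le ke^{-t/2}\le Ne^{-t/2}$. By \eqref{eq:three} with $r/2$ in place of $r$, this part contributes at most $6$. Hence $\Delta\le8\psi(n)/\psi(k)$.

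Now suppose that $N\le k\log(en/k)$, so that $N\le2\sqrt{nk}$. Taking $r=1$ and $r=\lceil N/(2k)\rceil$ in \eqref{eq:Delta} gives
\[
\Delta\ge\frac{\psi(n)}{e\,\psi(N)}\ge\frac{\psi(n)}{2e\,\psi(\sqrt{nk})},\qquad
\Delta\ge\frac{\psi(\sqrt{nk})}{2e^{3/2}\,\psi(k)}.
\]
Multiply these two inequalities and apply Theorem \ref{thm:main}.
\end{proof}

We close by evaluating the optimal distortion for three families of norms. In all of them $1\le N\le n$.

\begin{exa}
Let $1<p\le\infty$ and $M(t)=t^\sigma$, where $1\le\sigma<\infty$ and $\sigma\le p$. Then
\[
D_{M,p}(n,N)\sim(n/N)^{1/\sigma-1/p}.
\]
\end{exa}

\begin{proof}
Here $\psi(u)=u^\theta$ with $\theta=1/\sigma-1/p\in[0,1/q]$. The quotient in \eqref{eq:Delta} equals $(n/N)^\theta\int_0^1(re^{-rs^q})^\theta ds$. The integral is at most $2$ by \eqref{eq:two} and Jensen's inequality, and it is at least $1/e$ for $r=1$.
\end{proof}

In the second example the norm is equivalent to the sum of the $k$ largest of the numbers $|x_i|$ (compare \cite[Lemma 4.1]{LPP1}).

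\begin{exa}
Let $k\in[n]$ and $M(t)=(t-1/k)^++t/n$. Then
\[
D_{M,\infty}(n,N)\sim1+k\min\Big\{1,\frac{\log(en/k)}N\Big\}.
\]
\end{exa}

\begin{proof}
For $0<u\le n$ we have $\psi(u)=(1+1/n)/(1/u+1/k)\sim\min\{u,k\}$. With $L=\log(en/k)$, this gives $\int_0^r\psi(ne^{-t})\,dt\sim k\min\{r,L\}$. So the quotient in \eqref{eq:Delta} is of order
\[
\frac{k\min\{r,L\}}{\min\{N,kr\}}=\max\Big\{\frac{k\min\{r,L\}}N,\ \min\Big\{1,\frac Lr\Big\}\Big\}.
\]
It remains to maximize over $r\in[N]$.
\end{proof}

The last example is the Gaussian Orlicz function considered in \cite{CPR}.

\begin{exa}
Let $M(s)=\sqrt{2/\pi}\int_0^se^{-1/(2t^2)}dt$. Then
\[
D_{M,\infty}(n,N)\sim\sqrt{\frac{\log(en)}{\log\big(e+N/\log(en)\big)}}.
\]
\end{exa}

\begin{proof}
From $\frac s3e^{-2/s^2}\le M(s)\le se^{-1/(2s^2)}$ we get $\psi(u)\sim\sqrt{\log(eu)}$ for $u\ge1$. Put $L=\log(en)$ and $u_0=\max\{1,N/L\}$. We have to show that $\Delta\sim\psi(n)/\psi(u_0)$.

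For $r\le L$ the quotient in \eqref{eq:Delta} is at most $\psi(n)/\psi(u_0)$. For $L<r\le N$ the integral is at most $(L/r)\psi(n)+\psi(1)$, while $\psi(N/r)\ge\max\{(L/r)\psi(u_0),\psi(1)\}$. So $\Delta\le\psi(n)/\psi(u_0)+1$.

Conversely, take $r=\min\{N,\lceil L/2\rceil\}$. The integrand is then at least $\psi(e^{-3/2}\sqrt n)\sim\psi(n)$, and $\psi(N/r)\le2\psi(u_0)$.
\end{proof}

For the Gaussian norm, $\log n$ values therefore give the same order of distortion as a single value, whereas $n^\varepsilon$ values give a distortion bounded in terms of $\varepsilon$.

\end{document}
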